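# Deciding When a GNN with Global Readout Is First-Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when an aggregate-combine-readout graph neural network (ACR-GNN) expresses a first-order (FO) property. We answer this question on directed graphs for all networks whose embeddings range over a finite set, with no restriction on aggregation or readout. This includes networks with unbounded sum aggregation, unbounded sum readout, rational weights and truncated ReLU. First, we show that such a network is FO-definable if and only if it is *aperiodic*: when vertices are duplicated, its output depends on the numbers of copies only up to a threshold. Consequently, FO, monadic second-order logic and fixed-point logic define the same networks of this kind. Second, for truncated ReLU we show that FO-definability is decidable and coNEXPTIME-complete, and that an equivalent formula can be computed. Every such network that is not FO-definable is $\mathrm{TC}^0$-complete. The FO properties of this architecture thus have a decidable syntax, although they are not contained in $\mathrm C^2$. FO-definability becomes undecidable if ReLU is not truncated or if graphs are undirected.

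## 1 Introduction

A message-passing graph neural network (GNN) assigns a vector to each vertex of a graph and revises it over a fixed number of layers. In each layer a vertex aggregates the vectors of its neighbours. In a network with *global readout* (an ACR-GNN), it also receives an aggregate of the vectors of all vertices. A basic question is which of the resulting classifiers can be written as formulas of first-order logic (FO).

Without readout, the answer is graded modal logic (GML), as shown by Barceló et al. (2020). The same authors showed that ACR-GNNs with sum aggregation, sum readout and truncated ReLU capture, on undirected graphs, all of the two-variable counting logic $\mathrm C^2$. They asked whether ACR-GNNs capture any other FO classifiers. Hauke and Wałęga (2026) showed that they do, using linear orders, and Funk and Kojelis (2026) showed that sums and ordinary ReLU suffice for this.

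Exact answers have been obtained by limiting what a network can count. Cuenca Grau, Feng and Wałęga (2026) bound both aggregation and readout, and Funk and Kojelis bound aggregation only. Both arrive at $\mathrm{GML}^\exists$, graded modal logic with global counting. To our knowledge, no exact answer was known for any architecture with unbounded sum aggregation and unbounded sum readout.

We give such an answer in the main setting of Funk and Kojelis, where graphs are directed and aggregation is over out-neighbours. There are two main contributions.

The first concerns *finite-state* networks, whose embeddings range over a finite set. Within a layer they may perform arbitrary computations on exact counts. Examples are networks with rational weights and truncated ReLU, and networks with any aggregation whose embeddings are quantised after each layer. We show that a finite-state network is FO-definable exactly when it is *aperiodic*, that is, insensitive to the number of copies of a vertex beyond some threshold (Theorem 2). It suffices to check this on finitely many base graphs. The name follows the characterisation of the FO-definable regular languages by Schützenberger (1965) and McNaughton and Papert (1971).

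The second contribution concerns sums and truncated ReLU. Here FO-definability is coNEXPTIME-complete, and an equivalent formula can be computed when one exists (Theorem 6). The aperiodic networks are therefore a decidable syntax for exactly the FO classifiers of this architecture. Every other network is $\mathrm{TC}^0$-complete (Theorem 7).

A layer-by-layer translation cannot prove these results. A network may use a comparison of large counts, which FO cannot evaluate, to break a symmetry, and then reach the same output however the symmetry was broken. This already leads outside $\mathrm C^2$ (Proposition 10). We instead write a first-order sentence that describes *plausible* runs of the network, prove that any two plausible runs give the same output, and apply Craig interpolation.

The characterisation does not cover ordinary ReLU or undirected graphs. For both we prove that FO-definability is undecidable. We also show that ordinary ReLU captures more FO classifiers than truncated ReLU, and fewer than arbitrary ACR-GNNs.

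Section 2 fixes notation. Section 3 proves the characterisation, and Section 4 makes it effective. Sections 5 and 6 treat unbounded embeddings and undirected graphs, and Section 7 concludes. Proofs omitted from these sections are in the appendix.

**Related Work.** Benedikt et al. (2024) showed that rational networks with truncated ReLU have finitely many embeddings and are as expressive as a modal logic with Presburger quantifiers. That logic is not contained in FO, and our results determine the FO part of its outgoing-only fragment. Satisfiability for logics of this kind is studied by Baader, Bednarczyk and Rudolph (2020) and Benedikt et al. (2026). We borrow from the satisfiability literature the device of counting the Venn regions of one neighbourhood per type. The companion graphs of Funk and Kojelis similarly give all vertices of a type the same neighbourhood.

Baader and De Bortoli (2019) identify the FO fragments of description logics in which local and global cardinality constraints are not mixed. Ahvonen et al. (2026) treat mean readout. For GNNs without readout, monadic second-order definability is known to imply FO-definability (Kuusisto and Lutz 2026, Corollary 6). That proof uses unravelling, which sum readout does not permit. On a single base graph, aperiodicity is a variant of recognisability for semilinear sets (Ginsburg and Spanier 1966).

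## 2 Preliminaries

We write $\{\!\{\cdot\}\!\}$ for multisets and $[r]$ for $\{1,\dots,r\}$. The indicator vector of a set $B$ is $\mathbf 1_B$, and $\mathbf 1_u=\mathbf 1_{\{u\}}$. Inequalities and minima of vectors are taken entrywise.

**Graphs.** A $d$-featured graph is a triple $G=(V,E,f)$ with $V\neq\emptyset$, $E\subseteq V\times V$ and $f\colon V\to\{0,1\}^d$. Unless stated otherwise, graphs are finite and directed, and may have loops. The out-neighbourhood of $v$ is $N(v)$. We identify a feature with the set of vertices that carry it. A *classifier* is an isomorphism-invariant map from pointed graphs $(G,v)$ to $\{0,1\}$.

**Graph Neural Networks.** An $L$-layer ACR-GNN $\mathcal N$ computes embeddings $f^{(i)}\colon V\to\mathbb R^{d_i}$ by $f^{(0)}=f$ and
$$f^{(i)}(v)=\mathsf{comb}_i\Big(f^{(i-1)}(v),\ \mathsf{agg}_i\{\!\{f^{(i-1)}(u)\mid u\in N(v)\}\!\},\ \mathsf{read}_i\{\!\{f^{(i-1)}(u)\mid u\in V\}\!\}\Big).$$
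Its output is $\mathcal N(G,v)=\mathsf{cls}(f^{(L)}(v))\in\{0,1\}$. The functions involved are arbitrary.

The network is *finite-state* if there are finite sets $S_0=\{0,1\}^d,S_1,\dots,S_L$ such that $f^{(i)}(v)\in S_i$ in every graph. We call the members of $S=S_0\times\dots\times S_L$ *histories* and put $\mathsf{cls}(s)=\mathsf{cls}(s_L)$. The *run* on $G$ maps $v$ to $(f^{(0)}(v),\dots,f^{(L)}(v))$.

For $a\in\mathbb N^S$, let $\pi_i a$ be the multiset with $a(s)$ occurrences of $s_i$ for each $s\in S$. Call a triple $(s,a,n)\in S\times\mathbb N^S\times\mathbb N^S$ *consistent* if
$$s_i=\mathsf{comb}_i\big(s_{i-1},\mathsf{agg}_i(\pi_{i-1}a),\mathsf{read}_i(\pi_{i-1}n)\big)\quad\text{for all } i\in[L].$$
A *labelling* of $G$ is a map $c\colon V\to S$ with $c(v)_0=f(v)$ for all $v$. Its *histogram* on $U\subseteq V$ is the vector $s\mapsto|U\cap c^{-1}(s)|$. Induction on the layers gives the following.

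**Lemma 1.** *A labelling $c$ is the run on $G$ if and only if $(c(v),a_v,n)$ is consistent for every $v$, where $a_v$ and $n$ are the histograms of $c$ on $N(v)$ and on $V$.*

**Simple and Truncated ACR-GNNs.** A network is *simple* if every $\mathsf{agg}_i$ and $\mathsf{read}_i$ is sum, every $\mathsf{comb}_i$ is an affine map followed by ReLU, and $\mathsf{cls}$ is a linear threshold. A *truncated* network is defined in the same way, but has rational parameters, written in binary, and the activation $\sigma(z)=\min(1,\max(0,z))$. Simple networks simulate truncated ones, as $\sigma(z)=\mathrm{ReLU}(z)-\mathrm{ReLU}(z-1)$.

Truncated networks are finite-state. If $D_i$ is the product of the denominators of the parameters in the first $i$ layers, we can take $S_i=\{0,1/D_i,\dots,1\}^{d_i}$. Thus $|S|$ is at most exponential in the size of the network, where "exponential" means $2^{\mathrm{poly}}$.

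For integers $z$ and $t$, the value $\sigma(z-t+1)$ is the truth value of $z\ge t$. One neuron can therefore test any integer linear inequality in the bits computed so far, their counts over $N(v)$, and their counts over $V$. We describe truncated networks as sequences of such *linear tests*.

**Logics.** The logic $\mathrm{GML}^\exists$ is built from the features using Boolean connectives, $\Diamond_{\ge k}$ ("at least $k$ out-neighbours") and $\exists_{\ge k}$ ("at least $k$ vertices"). Each of these operations is a linear test. We also use FO with equality, its fragment $\mathrm C^2$, monadic second-order logic (MSO), order-invariant FO, and the finite-variable infinitary logic $L^\omega_{\infty\omega}$, which contains Datalog and least fixed-point logic. See Libkin (2004) for definitions. A network is *definable* in a logic if some formula with one free variable agrees with it on all finite pointed graphs. We then also say that the network *captures* the formula.

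**Aperiodicity.** Let $H$ be a graph with vertex set $W$, and let $x\in\mathbb N_{\ge1}^W$. The *blow-up* $H[x]$ has $x(w)$ copies of each $w\in W$, all with the features of $w$. There is an edge from a copy of $w$ to a copy of $w'$ exactly when $(w,w')$ is an edge of $H$. Any two copies of $w$ are exchanged by an automorphism, so we may write $\mathcal N(H[x],w)$.

Write $x\approx_k y$ if $\min(x,k)=\min(y,k)$. A classifier is *$k$-aperiodic on $H$* if it agrees on $(H[x],w)$ and $(H[y],w)$ whenever $x\approx_ky$ and $w\in W$. This property is preserved when $k$ increases. A classifier is *aperiodic on $H$* if it is $k$-aperiodic on $H$ for some $k\geq 1$, and *aperiodic* if it is aperiodic on every $H$.

The *width* of $H$ is the number of distinct pairs $(f(w),N(w))$. Let $\mathcal H_r$ be the class of $d$-featured graphs of width at most $r$ with at most $r2^r$ vertices. It is finite up to isomorphism.

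## 3 Finite-State ACR-GNNs on Directed Graphs

This section proves the characterisation.

**Theorem 2.** *Let $\mathcal N$ be a finite-state ACR-GNN with $m$ histories, and let $r=m^2$. The following are equivalent.*

1. *$\mathcal N$ is definable in FO.*
2. *$\mathcal N$ is definable in at least one of MSO, order-invariant FO and $L^\omega_{\infty\omega}$.*
3. *$\mathcal N$ is aperiodic.*
4. *$\mathcal N$ is aperiodic on every graph in $\mathcal H_r$.*

The implications from 1 to 2 and from 3 to 4 are immediate. The implication from 2 to 3 holds for every classifier, by standard games (Libkin 2004). Fix $H$ and a formula.

- For MSO, $H[x]$ has a fixed quantifier-free definition in a set partitioned into unary predicates of sizes $x(w)$. An MSO formula distinguishes these sizes only up to a threshold.
- For order-invariant FO, list the copies of each $w$ consecutively, with the distinguished vertex first in its block. All sufficiently long linear orders agree up to a given quantifier rank, and concatenation preserves this agreement.
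- For $L^\omega_{\infty\omega}$ with $k$ variables and $x\approx_ky$, Duplicator wins the $k$-pebble game by answering a copy of $w$ with a copy of $w$, respecting equalities.

It remains to derive 1 from 4. Assume 4. As $\mathcal H_r$ is finite, we can fix one $k$ such that $\mathcal N$ is $k$-aperiodic on all its members. Put $K=km$.

FO cannot check the condition of Lemma 1, since it cannot count exactly. It can check that the counts, as far as it sees them, *could* be those of a run. We require this for any $r$ vertices at a time. In the next definition and lemma, graphs may be infinite.

**Definition 3.** Let $c$ be a labelling of $G$, and let $\bar b=(b_1,\dots,b_r)\in V^r$. For $v\in V$ put $I(v)=\{i\in[r]\mid v\in N(b_i)\}$. The *diagram* of $\bar b$ consists of the histories $c(b_1),\dots,c(b_r)$ and the numbers
$$\delta(s,I)=\min\big(K,\ |\{v\in V\mid c(v)=s,\ I(v)=I\}|\big)\qquad(s\in S,\ I\subseteq[r]).$$
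The diagram is *feasible* if there are natural numbers $g(s,I)$ with $\min(K,g)=\delta$ such that $(c(b_i),a_i,n)$ is consistent for every $i\in[r]$, where
$$a_i(s)=\sum_{I\ni i}g(s,I),\qquad n(s)=\sum_I g(s,I).\tag{1}$$
The labelling $c$ is *plausible* if the diagram of every $\bar b\in V^r$ is feasible.

The run on a finite graph is plausible, since we can take the true counts for $g$. Other labellings may be plausible too, and they can differ greatly from the run. Their outputs, however, cannot.

**Lemma 4.** *Let $c$ and $e$ be plausible labellings of a finite or infinite graph $G$. Then $\mathsf{cls}(c(v))=\mathsf{cls}(e(v))$ for every vertex $v$.*

*Proof.* We turn $c$ and $e$ into the true runs on two blow-ups of one graph in $\mathcal H_r$.

At most $m^2=r$ pairs $(c(v),e(v))$ occur in $G$. Choose $\bar b\in V^r$ so that each of them equals $(c(b_i),e(b_i))$ for some $i$, and let $\iota(v)$ be the least such $i$ for the vertex $v$. Call $(\iota(v),I(v))$ the *kind* of $v$. Let $W$ be the set of kinds that occur, and let $z(i,I)\in\mathbb N_{\ge1}\cup\{\infty\}$ be the number of vertices of kind $(i,I)$.

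Define a graph $H$ on $W$. The vertex $(i,I)$ has the features $f(b_i)$, and there is an edge from $(i,I)$ to $(j,J)$ exactly when $i\in J$. The features and the out-neighbourhood of $(i,I)$ depend only on $i$, so $H\in\mathcal H_r$.

Let $g$ witness that the diagram of $\bar b$ under $c$ is feasible. For $s\in S$ and $I\subseteq[r]$, let $W_{s,I}$ be the set of kinds $(i,I)\in W$ with $c(b_i)=s$. Every kind lies in exactly one such set. Distinct kinds in $W_{s,I}$ have distinct values $e(b_i)$, by the minimality in the definition of $\iota$. Hence $|W_{s,I}|\le m$.

We claim that there is $x\in\mathbb N_{\ge1}^W$ with
$$\min(x,k)=\min(z,k)\qquad\text{and}\qquad\sum_{w\in W_{s,I}}x(w)=g(s,I)\ \text{ for all } s,I.\tag{2}$$
Fix $s$ and $I$, and let $Z$ be the sum of $z$ over $W_{s,I}$. This is the number of vertices $v$ with $c(v)=s$ and $I(v)=I$. Therefore $\min(K,Z)=\min(K,g(s,I))$.

- If $Z<K$, then $g(s,I)=Z$, and we put $x=z$ on $W_{s,I}$. This includes the case $W_{s,I}=\emptyset$.
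- If $Z\ge K=km$, then $g(s,I)\ge km$, and some $w_0\in W_{s,I}$ has $z(w_0)\ge k$. Put $x=\min(z,k)$ on $W_{s,I}$. These values sum to at most $km$. Now increase $x(w_0)$ until the sum is $g(s,I)$.

This proves the claim.

Label every copy of $(i,I)$ in $H[x]$ by $c(b_i)$. This is a labelling, because $c(b_i)_0=f(b_i)$. By (2), its histogram on all of $H[x]$ is the vector $n$ of (1). The out-neighbours of a copy of $(i,I)$ are the copies of the kinds $(j,J)$ with $i\in J$, so their histogram is the vector $a_i$ of (1). By feasibility and Lemma 1, this labelling is the run on $H[x]$. Thus
$$\mathcal N(H[x],(i,I))=\mathsf{cls}(c(b_i))\quad\text{for all }(i,I)\in W.$$

The definitions of $H$ and $z$ are symmetric in $c$ and $e$. The same argument therefore gives $y\in\mathbb N_{\ge1}^W$ with $\min(y,k)=\min(z,k)$ and $\mathcal N(H[y],(i,I))=\mathsf{cls}(e(b_i))$ for all $(i,I)\in W$.

Now $x\approx_ky$, and $\mathcal N$ is $k$-aperiodic on $H$. For a vertex $v$ of kind $(i,I)$ we conclude that
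$$\mathsf{cls}(c(v))=\mathsf{cls}(c(b_i))=\mathsf{cls}(e(b_i))=\mathsf{cls}(e(v)).\qquad\square$$

We use the interpolation theorem of Craig (1957) in the following form. If an FO formula $\psi_1(v)$ entails an FO formula $\psi_2(v)$ over all structures, then there is an FO formula $\varphi(v)$, using only equality and their common relation symbols, such that $\psi_1$ entails $\varphi$ and $\varphi$ entails $\psi_2$.

*Proof of Theorem 2, 4 implies 1.* Represent a labelling by unary predicates $\bar C=(C_s)_{s\in S}$. There are finitely many diagrams, and feasibility is a property of the diagram alone. That $\bar b$ has a given diagram is expressible in FO, since this requires counting only up to $K$. So there is an FO sentence $\alpha(\bar C)$ saying that $\bar C$ is a plausible labelling.

Let $\beta(\bar C,v)$ be the disjunction of the atoms $C_s(v)$ with $\mathsf{cls}(s)=1$, and let $\bar C'$ be a fresh copy of $\bar C$. By Lemma 4,
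$$\alpha(\bar C)\wedge\beta(\bar C,v)\ \models\ \alpha(\bar C')\rightarrow\beta(\bar C',v)$$
over all structures. Let $\varphi(v)$ be an interpolant. It mentions only edges, features and equality.

Given a finite graph, interpret both $\bar C$ and $\bar C'$ by the run, which is plausible. Both sides of the entailment then hold at $v$ exactly when $\mathcal N$ accepts $v$. Hence so does $\varphi$. $\square$

*Remark 5.* Interpolation fails over finite structures, so it is essential that Lemma 4 covers infinite graphs. The network is never run on them. Its only runs in the proof of the lemma are on the finite graphs $H[x]$ and $H[y]$.

## 4 Truncated ACR-GNNs on Directed Graphs

For sums and truncated ReLU, the characterisation is effective.

**Theorem 6.** *Deciding whether a truncated ACR-GNN is FO-definable is coNEXPTIME-complete. If it is FO-definable, an equivalent FO formula can be computed.*

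The networks that fail the test are all as hard to evaluate as a truncated network can be.

**Theorem 7.** *A truncated ACR-GNN is either FO-definable, or its classifier is $\mathrm{TC}^0$-complete under $\mathrm{AC}^0$ Turing reductions. In particular, its classifier is in non-uniform $\mathrm{AC}^0$ if and only if it is FO-definable.*

Both proofs use a linear description of the runs on blow-ups. For a fixed history $s$, consistency of $(s,a,n)$ is a conjunction of linear inequalities in $a$ and $n$. Indeed, the input of each neuron is an affine function of $(a,n)$. It must be at most $0$ if $s$ records the value $0$, at least $1$ if $s$ records $1$, and equal to the recorded value otherwise.

The run on $H[x]$ gives all copies of a vertex the same history, so it is induced by a labelling $c$ of $H$. For fixed $c$, the histograms in Lemma 1 are linear in $x$. We therefore obtain an integer system such that
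$$c\text{ induces the run on }H[x]\quad\Longleftrightarrow\quad M_c\,x\ge t_c.\tag{3}$$
Each vertex of $H$ contributes at most $2(d_1+\dots+d_L)$ rows, and all entries have polynomially many bits.

A *witness* on $H$ consists of a vertex $w$, labellings $c,e$ of $H$, a set $J\subseteq W$, and vectors $x,y\in\mathbb N_{\ge1}^W$ and $p,q\in\mathbb N^W$ such that:

- $\mathsf{cls}(c(w))\ne\mathsf{cls}(e(w))$;
- $x$ and $y$ agree outside $J$, and both $p$ and $q$ have support exactly $J$;
- $M_cx\ge t_c$, $\ M_cp\ge0$, $\ M_ey\ge t_e$ and $M_eq\ge0$.

**Lemma 8.** *A truncated network fails to be aperiodic on $H$ if and only if there is a witness on $H$.*

*Proof.* Given a witness, we have $x+kp\approx_ky+kq$ for every $k$. By (3), the runs on these two blow-ups are induced by $c$ and $e$, which disagree on the output at $w$.

Conversely, suppose that for every $k$ there are $x_k\approx_ky_k$ with different outputs at some vertex. Pass to a subsequence on which this vertex $w$ and the two labellings $c,e$ are fixed. Every sequence of natural numbers has a constant or a strictly increasing subsequence. So we may assume that each entry of $x_k$, $y_k$, $M_cx_k-t_c$ and $M_ey_k-t_e$ is constant or strictly increasing.

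As $x_k\approx_ky_k$ and $k$ tends to infinity, an entry of $x_k$ is constant exactly when the corresponding entry of $y_k$ is, and the two are then equal. Let $J$ be the set of the other coordinates. Take for $x,y$ the first members of the subsequences, and for $p,q$ the differences between the second and first members. $\square$

Theorem 2 and Lemma 8 already give decidability, by integer programming. The graphs in $\mathcal H_r$ can be doubly exponential in size, but most of their vertices are unnecessary.

**Lemma 9.** *Let $r=|S|^2$. If there is a witness on a graph in $\mathcal H_r$, then there is one on a graph whose size is at most exponential in that of the network.*

*Proof of Theorem 6.* To verify that a network is not FO-definable, guess a graph $H$ of exponential size together with $w,c,e,J$. Then test whether suitable $x,y,p,q$ exist. This is an integer program of exponential size, and integer programming is in NP. The procedure is correct by Theorem 2 and Lemmas 8 and 9.

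Suppose the network is FO-definable. By (3), $k$-aperiodicity on $H$ is a sentence of Presburger arithmetic, so we can search for the number $k$ used in Section 3. Feasibility of a diagram is an integer program, so we can compute $\alpha$. An interpolant is found by enumerating formulas and proofs.

For hardness we use the NEXPTIME-complete problem of tiling the $2^n\times2^n$ torus with $n$ prescribed initial tiles (Börger, Grädel and Gurevich 1997). We encode it by a cardinality bound, following Tobies (2000). The features of a vertex give two $n$-bit coordinates $(i,j)$ and a tile. Call an out-neighbour *horizontal* if its second coordinate has the parity of $j$, and *vertical* otherwise. A $\mathrm{GML}^\exists$ formula $\psi$ of polynomial size, with numbers in binary, can state the following by comparing coordinates bit by bit.

- There are at most $2^{2n}$ vertices. Each has exactly one tile, which is the prescribed one at the initial positions.
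- Every vertex has a horizontal and a vertical out-neighbour.
- The horizontal out-neighbours of a vertex at $(i,j)$ are at $(i+1,j)$ and the vertical ones at $(i,j+1)$, modulo $2^n$, and their tiles match its tile.

In a model every position occurs, and hence occurs exactly once. So $\psi$ is satisfiable exactly when a tiling exists.

Take fresh features $O,Q,Q'$. A truncated network of polynomial size checks that $v\in O$, that $\psi$ holds at $v$ in the subgraph induced by $O$, and that $|Q|>|Q'|$. If $\psi$ is unsatisfiable, this network rejects everything and is FO-definable. Otherwise, let $H$ be a model of $\psi$ marked by $O$, together with an isolated $Q$-vertex and an isolated $Q'$-vertex. Blowing up these two vertices shows that the network is not aperiodic on $H$. $\square$

One might expect the aperiodic networks to coincide with a familiar fragment of $\mathrm C^2$. They do not.

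**Proposition 10.** *Some truncated ACR-GNN captures an FO classifier on directed graphs that is not definable in $\mathrm C^2$.*

The example has five special vertices on a directed cycle. The remaining vertices are partitioned by the neighbourhoods of two of them, and also by the neighbourhoods of the other three. So some special vertex sees at least half of the remaining vertices, and some special vertex does not. FO cannot tell which ones do. But any such split lets the network name all five, after which it can verify the structure of the whole graph.

## 5 ACR-GNNs with Unbounded Embeddings

Without readout, truncated networks already capture every FO classifier that an arbitrary network captures (Barceló et al. 2020). With readout, the choice of architecture matters. Write $\mathrm{FO}_{\mathrm{trunc}}$, $\mathrm{FO}_{\mathrm{simple}}$ and $\mathrm{FO}_{\mathrm{all}}$ for the FO classifiers captured on directed graphs by truncated, simple and arbitrary ACR-GNNs.

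**Theorem 11.** $\mathrm{GML}^\exists\subsetneq\mathrm{FO}_{\mathrm{trunc}}\subsetneq\mathrm{FO}_{\mathrm{simple}}\subsetneq\mathrm{FO}_{\mathrm{all}}$.

The first separation follows from Proposition 10. For the second, Funk and Kojelis (2026, Proposition 4) give a simple network that recognises strict linear orders. No finite-state network does so. In an order with more than $|S|$ vertices, two vertices $u\ne v$ have the same history. Replacing $N(u)$ by $N(v)$ destroys the order, but leaves the run unchanged by Lemma 1. The third separation is proved in the appendix.

Neither Theorem 2 nor Theorem 6 extends to simple networks.

**Proposition 12.** *Some simple ACR-GNN is aperiodic and MSO-definable but not FO-definable. Moreover, FO-definability of simple ACR-GNNs with rational parameters is undecidable.*

For the first claim, the network of Funk and Kojelis computes a natural number that is zero exactly on strict linear orders. Further linear tests check that some vertex $u$ satisfies $2|N(u)|=|V|$. The resulting network recognises the linear orders of even size, which are definable in MSO but not in FO. It is $2$-aperiodic, because a blow-up with a repeated vertex is never a strict linear order. The second claim is proved in the appendix.

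## 6 ACR-GNNs on Undirected Graphs

A network may be FO-definable on undirected graphs without being so on all directed graphs. There is no algorithm for this weaker property.

**Proposition 13.** *It is undecidable whether a truncated ACR-GNN is FO-definable over undirected graphs.*

Funk and Kojelis ask which FO properties are expressible with unbounded sum aggregation and bounded sum readout. Here *$c$-bounded sum* first lowers every multiplicity in the multiset to at most $c$. Symmetry breaking shows that, on undirected graphs, the answer is not a fragment of $\mathrm C^2$.

**Proposition 14.** *Over undirected graphs, a network with sum aggregation, $3$-bounded sum readout and truncated ReLU captures an FO classifier that is not definable in $\mathrm C^2$, even over planar graphs of treewidth two.*

## 7 Conclusion

On directed graphs, a finite-state ACR-GNN is first-order exactly when it is aperiodic. For sums and truncated ReLU, this criterion is decidable, yields an equivalent formula, and separates the classifiers in $\mathrm{AC}^0$ from the $\mathrm{TC}^0$-complete ones.

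For ordinary ReLU and for undirected graphs we have excluded a decision procedure, but we have not characterised the FO classifiers. Undecidability does not rule out a decidable family of networks that captures all of them. Whether truncated networks on undirected graphs admit such a family remains open.

## A Proof of Lemma 9

We use the following theorem of Eisenbrand and Shmonin (2006). Let $T$ be an integer matrix with $h$ rows, columns indexed by $W$, and entries of absolute value at most $\Delta\geq1$. For every $v\in\mathbb N^W$ there is $v^*\in\mathbb N^W$ with $Tv^*=Tv$ whose support is contained in that of $v$ and has size at most $\tau=2h\log_2(4h\Delta)$.

Take a witness on $H\in\mathcal H_r$, and let $T$ consist of the distinct rows of $M_c$ and $M_e$. In a run, vertices with the same features and out-neighbourhood have the same history, by induction on the layers. Such vertices of $H$ therefore contribute the same rows. As $H$ has width at most $r$, we get $h\le4r(d_1+\dots+d_L)$. So $h$ and $\tau$ are at most exponential.

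**Shrinking $x$ and $y$.** Write $x=u+x_J$ and $y=u+y_J$, where $u$ vanishes on $J$ and $x_J,y_J$ vanish outside $J$. Put $u'=u^*$ if $w\in J$, and $u'=(u-\mathbf 1_w)^*+\mathbf 1_w$ otherwise. Then $Tu'=Tu$.

**Shrinking $p$ and $q$.** These vectors must keep a common support. Choose $B\subseteq J$ with $|B|\le h$ such that the columns of $T$ indexed by $B$ span those indexed by $J$. Put
$$p_1=(p-\mathbf 1_B)^*+\mathbf 1_B,\qquad q_1=(q-\mathbf 1_B)^*+\mathbf 1_B.$$
Let $J'\subseteq J$ be the union of $\{w\}\cap J$ and the supports of $x_J^*,y_J^*,p_1,q_1$.

By the choice of $B$, there is a rational vector $\gamma$ that vanishes outside $B$ and satisfies $T\gamma=T\mathbf 1_{J'}$. Since $p_1,q_1\ge\mathbf 1_B$, for a large integer $\lambda$ the vectors
$$\lambda p_1+\mathbf 1_{J'}-\gamma\qquad\text{and}\qquad\lambda q_1+\mathbf 1_{J'}-\gamma$$
are positive on $J'$ and zero elsewhere. Their images under $T$ are $\lambda Tp$ and $\lambda Tq$. Clearing denominators gives $p',q'\in\mathbb N^W$ with support exactly $J'$ such that $M_cp'\ge0$ and $M_eq'\ge0$.

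**The new witness.** Put
$$x'=u'+x_J^*+p',\qquad y'=u'+y_J^*+q'.$$
Then $M_cx'=M_cx+M_cp'\ge t_c$, and likewise $M_ey'\ge t_e$. The vectors $x'$ and $y'$ agree outside $J'$. They have the same support $W'$, which contains $w$ and has at most $5\tau+h+1$ elements.

The systems (3) for the subgraph induced by $W'$ arise by deleting the rows and columns of the other vertices. Restricting all the data to $W'$ therefore gives a witness on that subgraph. $\square$

## B Proof of Theorem 7

The input is an adjacency matrix, a table of features and a distinguished vertex. In a fixed truncated network, the embedding of a vertex is determined by a constant number of linear threshold tests on the previous layer. So its classifier is in $\mathrm{TC}^0$.

Every FO classifier is in $\mathrm{AC}^0$. Majority is complete for $\mathrm{TC}^0$ under $\mathrm{AC}^0$ Turing reductions and is not in non-uniform $\mathrm{AC}^0$ (Furst, Saxe and Sipser 1984). By Theorem 2, it therefore suffices to reduce majority to any network that is not aperiodic on some graph $H$.

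**A ray on which one copy matters.** For every $k$ there are $x\approx_ky$ with different outputs at some vertex $w$. Both vectors can be lowered to $\min(x,k)$ in unit steps. Hence there are $u\in W$ and $x_k\in\mathbb N_{\ge1}^W$ with $x_k(u)\ge k$ such that the outputs at $w$ differ for $x_k$ and $x_k+\mathbf 1_u$.

As in Lemma 8, pass to a subsequence on which $w$, $u$ and the two labellings $c,e$ are fixed, and on which every entry of $x_k$, $M_cx_k-t_c$ and $M_e(x_k+\mathbf 1_u)-t_e$ is constant or strictly increasing. Let $x$ be its first member, and let $p$ be the difference between the second and the first. Then $p\geq 0$ and $p(u)>0$. Writing $F(y)=\mathcal N(H[y],w)$, we have
$$F(x+tp)\ne F(x+\mathbf 1_u+tp)\qquad\text{for all }t\in\mathbb N.$$

Let $J$ be the support of $p$. Regard $z\in\mathbb Z^J$ as a vector on $W$ that vanishes outside $J$. The value of $F$ is determined by the finitely many inequalities $\ell\cdot y\ge b$ in the systems (3). Consider one of them at $y=x+z+tp$. If $\ell\cdot p=0$, its truth does not depend on $t$. Otherwise its truth is given by the sign of $\ell\cdot p$ as soon as
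$$t\ge C(1+\|z\|_\infty),\tag{4}$$
for a suitable constant $C\geq 1$. Condition (4) also ensures $y\ge1$.

So $g(z)=F(x+z+tp)$ is the same for all $t$ satisfying (4). The function $g$ is a Boolean combination of linear inequalities in $z$. It satisfies $g(z+p)=g(z)$ and $g(0)\ne g(\mathbf 1_u)$.

**Keeping the number of vertices fixed.** We claim that $g(z+\mathbf 1_a-\mathbf 1_b)\ne g(z)$ for some $z$ and some $a,b\in J$. Otherwise $g(z)$ depends only on the sum of the entries of $z$, and indeed only on that sum modulo $\|p\|_1$.

A Boolean combination of linear inequalities is constant on arbitrarily large cubes in $\mathbb Z^J$. To see this, centre a cube at a large multiple of an integer vector on which none of the non-zero linear forms vanishes. A large cube meets every residue of the sum. So $g$ would be constant, a contradiction.

Fix such $z,a,b$, and put $h(j)=g(z+j(\mathbf 1_a-\mathbf 1_b))$ for $j\in\mathbb Z$. This function is not constant, but it is constant for all large $j$. After shifting $z$, we may assume that
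$$h(0)\ne h(1)=h(2)=\cdots.$$

**The reduction.** Consider $n\geq 1$ input bits, of which $s$ are $1$, and let $0\le j\le n$. For a sufficiently large integer constant $C'$, the output at $w$ in
$$H\big[x+z+(s-j)(\mathbf 1_a-\mathbf 1_b)+C'np\big]$$
is $h(s-j)$.

We can write this graph down without computing $s$. Use one vertex per input bit, which is a copy of $a$ if the bit is $1$ and a copy of $b$ otherwise. The numbers of remaining copies are given by
$$x+z+C'np-j\mathbf 1_a-(n-j)\mathbf 1_b.$$
This vector is positive and independent of the input bits, and we choose the distinguished copy of $w$ among these remaining copies. Every bit in the description of the graph then depends on at most two input bits.

Finally, $s\le n/2$ holds exactly when $h(s-j)=h(0)$ for some $0\le j\le n/2$. If $s\le n/2$, take $j=s$. Otherwise $s-j\ge1$ for all such $j$. This is the required reduction. $\square$

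## C Proofs of Propositions 10 and 14

We use a standard observation, a special case of the bounded colour refinement of Hauke and Wałęga (2026). Let $G$ and $G'$ be loop-free graphs with the same vertices and features. For a vertex $v$, count the vertices $u\ne v$ according to $f(u)$ and the four possibilities for the edges between $v$ and $u$. Suppose that these counts, capped at $k$, depend only on $f(v)$ and are the same in both graphs. Then $(G,v)$ and $(G',v)$ satisfy the same $\mathrm C^2$ formulas with counting thresholds at most $k$. Indeed, induction shows that the truth of such a formula at $v$ is one and the same function of $f(v)$ in both graphs.

*Proof of Proposition 10.* There is one feature. Call the vertices that carry it *hubs*, and let $Y$ be the set of the others. Put
$$Z_0=\{1,2\},\quad Z_1=\{0,3,4\},\quad Z_2=\{3\},\quad Z_3=\{4\},\quad Z_4=\{0,1,2\}.$$
Both $\{Z_0,Z_1\}$ and $\{Z_2,Z_3,Z_4\}$ partition $\mathbb Z_5$. The FO classifier $\varphi$ says that $Y\ne\emptyset$ and that there are exactly five hubs, which can be named $h_i$, for $i\in\mathbb Z_5$, so that:

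- every $y\in Y$ has exactly one out-neighbour, and it is a hub;
- $N(h_i)=\{h_{i+1}\}\cup\bigcup_{j\in Z_i}Y_j$, where $Y_j=\{y\in Y\mid h_j\in N(y)\}$.

The network first *marks* the hubs $h$ with $2|N(h)\cap Y|\ge|Y|$. In a model of $\varphi$, at least one of $h_0,h_1$ is marked and at least one of $h_2,h_3,h_4$ is not. The marks thus form a non-constant word $\mu\in\{0,1\}^{\mathbb Z_5}$. Its five rotations are distinct, because $5$ is prime. So $h_i$ is the only vertex satisfying the modal formula $\chi_{\mu,i}$ which says that a walk through hubs starts here and has the marks $\mu_i,\dots,\mu_{i+4}$.

For each non-constant $\mu$, the network tests whether the formulas $\chi_{\mu,i}$ define five distinct singletons that satisfy the conditions of $\varphi$ as $h_0,\dots,h_4$. These conditions are in $\mathrm{GML}^\exists$, apart from the inclusions $Y_j\subseteq N(h_i)$, which are the linear tests $|N(h_i)\cap Y_j|\geq|Y_j|$. The network accepts if some $\mu$ succeeds. A success exhibits a naming as required by $\varphi$, and in a model of $\varphi$ the true word succeeds. So the network captures $\varphi$.

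Given $k\geq 1$, let $G$ be the model with $|Y_j|=k+1$ for all $j$. Obtain $G'$ by redirecting the outgoing edge of one $y\in Y_0$ to $h_3$. In a model of $\varphi$, vertices of $Y$ with the same out-neighbour have the same in-neighbours. In $G'$, however, $y$ has the in-neighbours $h_1,h_4$, while the original members of $Y_3$ have $h_1,h_2$. So $G'$ is not a model.

Neither graph has a pair of opposite edges. In both, the hubs form a directed cycle, $Y$ is independent, and each vertex of $Y$ has one edge to a hub and two edges from hubs. For every $i$ we have $i\notin Z_i$, $Z_i\neq\emptyset$ and $Z_i\cup\{i\}\ne\mathbb Z_5$. Hence every hub has, within $Y$, at least $k$ out-neighbours, at least $k$ in-neighbours and at least $k$ vertices that are neither. The observation applies, so $\varphi$ is not definable in $\mathrm C^2$. $\square$

*Proof of Proposition 14.* Two features divide the vertices into *hubs*, *centres*, *$a$-slots* and *$b$-slots*. The FO classifier $\varphi$ says that there is a centre and that there are exactly two hubs, which can be named $u,v$ so that:

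- every edge joins a slot to a hub or to a centre;
- every slot is adjacent to exactly one hub and exactly one centre;
- every centre is adjacent to exactly three $a$-slots, exactly two of which are adjacent to $u$;
- every centre is adjacent to exactly three $b$-slots, exactly one of which is adjacent to $u$.

In a model with $t$ centres, $u$ is adjacent to $2t$ of the $a$-slots and $t$ of the $b$-slots. For $v$ the numbers are reversed.

The network marks the hubs that have more $a$-neighbours than $b$-neighbours. It then checks that exactly one hub is marked and that the conditions of $\varphi$ hold with this hub as $u$. This check is a $\mathrm{GML}^\exists$ formula over the features and the mark, with global thresholds at most $3$. For a Boolean coordinate and $j\le3$, the $3$-bounded sum is at least $j$ exactly when the ordinary sum is. So the network captures $\varphi$.

Given $k\geq 1$, let $G$ be the model with $k+1$ centres. Obtain $G'$ by moving one $a$-slot from $u$ to $v$. At the affected centre, $v$ now has two slots of each sort and $u$ has one of each. Neither naming of the hubs works, so $G'$ is not a model.

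In both graphs, each hub has at least $k$ neighbours and at least $k$ non-neighbours among the slots of each sort. All other counts depend only on the features and are unchanged. The observation applies. Both graphs arise from $K_{2,k+1}$ by replacing edges with parallel paths, so they are planar and have treewidth two. $\square$

## D Proof of Theorem 11

It remains to separate $\mathrm{FO}_{\mathrm{simple}}$ from $\mathrm{FO}_{\mathrm{all}}$. Take features $O,A,B$. The FO classifier $\varphi$ says that:

- every edge ends in $O$;
- the edges within $O$ form a strict linear order;
- some vertex in $A$ and some vertex in $B$ have the same out-neighbourhood.

**An arbitrary ACR-GNN captures $\varphi$.** Following Hauke and Wałęga (2026), we use out-degrees as names. Finite multisets over a countable set can be coded injectively by numbers. So after two layers each vertex can know its features and the multiset of pairs of features and out-degrees of its out-neighbours. A readout collects all these data.

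Let $n=|O|$. The first two conditions hold exactly when all out-neighbours lie in $O$, the vertices of $O$ have the out-degrees $0,\dots,n-1$, and the one of out-degree $j$ sees the out-degrees $0,\dots,j-1$. In that case out-degrees identify the vertices of $O$, so the data also decide the third condition.

**No simple ACR-GNN captures $\varphi$.** We use the fooling-set argument for set disjointness, and we allow real parameters. For $X,Y\subseteq[n]$, let $G(X,Y)$ have $O=[n]$, with an edge from $i$ to $j$ whenever $j<i$. Add a vertex $a_i\in A$ for each $i\in X$ and a vertex $b_i\in B$ for each $i\in Y$, each with out-neighbourhood $[i]$. Then $\varphi$ holds exactly when $X\cap Y\ne\emptyset$.

Suppose that a simple network with $L$ layers captures $\varphi$. ReLU returns either its argument or $0$. By induction on the layers, every coordinate of every embedding in $G(X,Y)$ is therefore an integer combination of products of at most $L$ parameters, with coefficients bounded by a polynomial in $n$.

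Let the *transcript* of $X$ list, for each layer, the sum of the embeddings over $A$ and the sum over $B$ in $G(X,[n]\setminus X)$. There are only polynomially many transcripts. For large $n$, two distinct sets $X,X'$ have the same transcript, and we may assume $X\not\subseteq X'$. Consider
$$G_1=G(X,[n]\setminus X),\qquad G_2=G(X',[n]\setminus X'),\qquad G_3=G(X,[n]\setminus X').$$

We show by induction on the layers that the vertices of $O$ have the same embeddings in all three graphs, that those of $A$ have the same embeddings in $G_3$ as in $G_1$, and that those of $B$ have the same embeddings in $G_3$ as in $G_2$. This holds for the input features. If it holds at one layer, the three readouts are equal because the transcripts are equal. The relevant aggregations are equal because all edges end in $O$. So it holds at the next layer.

The network thus classifies the vertices of $O$ in the same way in $G_1$ and $G_3$. But $\varphi$ fails in $G_1$ and holds in $G_3$, a contradiction. $\square$

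## E Proofs of Propositions 12 and 13

It is undecidable whether a finite system of equations of the forms $X=1$, $X=Y+Z$ and $X=Y\cdot Z$ has a solution in $\mathbb N$ (Matiyasevich 1970). We express products by counting edges, as is done in the undecidability proofs for satisfiability by Baader, Bednarczyk and Rudolph (2020) and Benedikt et al. (2024).

Given a system, take a feature $P_X$ for each variable, a feature $T$ for each product equation, and two further features $Q,Q'$. The value of $X$ is represented by $|P_X|$. The network checks the linear equations and the inequality $|Q|>|Q'|$ by linear tests.

For an equation $X=Y\cdot Z$ with feature $T$, it checks that every vertex in $P_Y$ has exactly $|P_Z|$ out-neighbours in $T$. It makes the following further checks.

- In the simple, directed case, it checks that no vertex outside $P_Y$ has an out-neighbour in $T$, and that $\sum_v|N(v)\cap T|=|P_X|$. This sum is computed by an aggregation followed by a readout.
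- In the truncated, undirected case, it checks that every vertex in $T$ has exactly one neighbour in $P_Y$, and that $|T|=|P_X|$.

In both cases the checks imply $|P_X|=|P_Y|\cdot|P_Z|$. The network accepts when all checks succeed. If the system has no solution, the network rejects everything and is FO-definable.

Suppose the system has a solution. Take disjoint sets $P_X$ of the corresponding sizes. For each equation $X=Y\cdot Z$, join every vertex of $P_Y$ to $|P_Z|$ new vertices of its own, and give these the feature $T$. Add an isolated $Q$-vertex and an isolated $Q'$-vertex. When only these last two vertices are blown up, the network accepts exactly if $|Q|>|Q'|$. An FO formula cannot make this comparison, by the easy direction of Theorem 2, which holds for every classifier. In the undirected case all these blow-ups are undirected.

The network is therefore FO-definable exactly when the system has no solution. $\square$
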